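# The Price of Consistency and Stability in Metric Result Diversification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gollapudi and Sharma proposed axioms for result diversification, together with objectives that each violate some of them. We ask how much of the objective is lost when the output is made to obey the axioms. We consider metric distances and three of their axioms: scale invariance, consistency and stability. Richness is not imposed. If either consistency or stability is dropped, the loss is at most a factor of 2.

With all three axioms, we determine the loss almost exactly. For max-sum diversification on $n$ documents, we give a deterministic ranking that is an $O(\log n)$-approximation at every output size. Every deterministic ranking obeying the axioms has ratio $\Omega(\log n/(\log\log n)^2)$, whatever its running time. For max-min dispersion without relevance, the best deterministic ratio lies between $\Omega(n/\log n)$ and $2n$. Finally, a randomized ranking that obeys the three axioms for every seed achieves a constant ratio in expectation for max-sum.

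**Keywords:** Diversification, Axiomatic framework, Facility dispersion, Approximation algorithms, Lower bounds

## 1. INTRODUCTION

A search engine that diversifies its results should still behave predictably. A user who asks for one more result should not lose a result already shown. If the displayed documents become more relevant and more distinct, while the others become less so, the displayed set should not change. These are the *stability* and *consistency* axioms of Gollapudi and Sharma [5].

Their framework classifies objectives by the axioms they satisfy. The max-sum objective, for example, is consistent but not stable, while the usual greedy algorithm for it is stable but not consistent. This classification does not say what it costs to insist on both properties.

In this work, we treat the axioms as constraints on an algorithm and use the objective only to measure its output. We ask for the best approximation ratio that the constraints allow.

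### 1.1 Contributions of this study

The table gives the best ratio of a deterministic, scale invariant rule on metric instances. The first two columns are easy or known, and the third is our main result.

| Objective | Consistent | Stable | Both |
|---|---|---|---|
| Max-sum, with relevance | 1 | $\le2$ | $\Omega(\log n/(\log\log n)^2)$ and $O(\log n)$ |
| Max-min, without relevance | 1 | $\le2$ | $\Omega(n/\log n)$ and $O(n)$ |

Two objectives with the same classical guarantee are thus exponentially far apart under the axioms. The upper bounds take $O(n^2)$ time and use the triangle inequality to obtain consistency itself. The lower bounds assume nothing about the form or running time of the rule. We also show that randomization reduces the max-sum ratio to at most 17.

### 1.2 Related Work

The closest work is [5], which states an impossibility theorem for eight axioms on general distances and asks what happens for metrics. Its consistency axiom adapts Kleinberg's axiom for clustering [7] and is a form of Maskin monotonicity [8]. Later work gives axioms for diversity measures on sets of fixed size [10], objectives for ranked lists [14], and a game-theoretic notion of stability [13]. See [4] for a recent survey. Greedy algorithms give factor 2 for both of our objectives [1, 2, 12]. We know of no earlier approximation bound for rules that are both consistent and stable.

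Measuring an axiom by an approximation ratio is the approach of Procaccia and Tennenholtz [11]. Nested approximate solutions appear in the online median problem [9]. Our max-sum rule borrows the intersecting-majorities argument for median distances from robust estimation [6]. The exchange property in our max-sum lower bound is modeled on valuated matroids [3].

## 2. AXIOMATIC FRAMEWORK

Let $U=\{1,\dots,n\}$. An *instance* consists of a relevance function $w:U\to[0,\infty)$ and a metric $d$ on $U$. A *rule* assigns to each instance and each $2\le k\le n$ one set $S_k$ of size $k$, so tie-breaking is part of the rule.

A change from one instance to another *favors* $S$ if it weakly raises the relevances and distances inside $S$ and weakly lowers all other values. We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$.

### 2.1 Axioms of diversification

1. **Scale invariance:** Multiplying $w$ and $d$ by the same positive constant changes no $S_k$.
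2. **Consistency:** A change that favors $S_k$ leaves $S_k$ unchanged.
3. **Stability:** $S_k\subset S_{k+1}$.

A rule satisfying all three is *admissible*. Its outputs are the *prefixes* of a ranking. Of the other five axioms in [5], four concern the values of a scoring function. The fifth, richness, informally asks that every set be a possible output. We do not require it, and our deterministic rules always output document 1.

### 2.2 The price of the axioms

We use the objectives
$$f_{\rm sum}(S)=\sum_{\{u,v\}\subseteq S}\big(w(u)+w(v)+d(u,v)\big),\qquad f_{\min}(S)=\min_{\{u,v\}\subseteq S}d(u,v).$$
The first is objective (1) of [5], with the trade-off parameter absorbed into $d$. For the second we take $w=0$. A rule has *ratio* $\alpha$ if $\alpha f(S_k)\ge\max_{|S|=k}f(S)$ for every instance and every $k$.

*Remark 1.* Maximizing $f_{\rm sum}$, with ties broken by a fixed order on sets, is scale invariant and consistent. So is maximizing the increasing list of distances in $S$ lexicographically, which optimizes $f_{\min}$. The greedy algorithms of [1, 12] are scale invariant and stable, with ratio 2.

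*Remark 2.* With relevance included as in equation (4) of [5], consistency alone rules out a finite max-min ratio. Take two very close pairs at distance 1 from each other, with $w=0$. The set $S_3$ contains one pair and a document $g$ from the other. Raising $w(g)$ to 1 leaves $S_3$ nearly worthless, while a triple containing the pair of $g$ has constant value.

Our lower bounds are the following (proofs are in the appendix).

**Theorem 1.** *Every deterministic admissible rule has ratio $\Omega(\log n/(\log\log n)^2)$ for $f_{\rm sum}$.*

**Theorem 2.** *Every deterministic admissible rule has ratio $\Omega(n/\log n)$ for $f_{\min}$, even if the ratio is measured only at $k=3$ and $k=4$.*

Both proofs find documents that the rule values almost equally, so that small changes can put any one of them ahead. Suppose that two such documents $a,b$ are selected before a third, $c$. While $b$ is ahead, the distance $d(a,c)$ cannot affect which of $a,c$ comes next. By letting $a$ and $b$ lead in turn, we can move $c$ far away without its being selected. Theorem 1 extends this idea to large sets.

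## 3. OBJECTIVES AND ALGORITHMS

Put $\ell(g,v)=w(v)+d(g,v)$. The triangle inequality gives
$$\ell(h,v)\le\ell(h,g)+\ell(g,v),\qquad w(u)+w(v)+d(u,v)\le\ell(g,u)+\ell(g,v).\tag{1}$$
For a proper subset $A$ of $S$, counting terms gives
$$\sum_{g\in A}\sum_{u\in S}\ell(g,u)\le2f_{\rm sum}(S).\tag{2}$$
Ties between scores are always broken toward the smaller index.

### 3.1 Max-sum diversification

A score that uses distances to unselected documents may fall under a favorable change. We design scores for which the triangle inequality prevents this.

Split $U$ into consecutive blocks $B_0,\dots,B_L$ with $|B_j|=3^j$, except that the last may be shorter. Fix $0=t_0<t_1<\dots<t_L\le1$.

> **Algorithm 1.** For each $v\in B_i$ with $i\ge1$:
>
> 1. For $j<i$, let $m_j(v)$ be the median of $\ell(g,v)$ over $g\in B_j$.
> 2. Set $\gamma_0(v)=m_0(v)/t_i$. For $1\le j<i$, let $\gamma_j(v)$ be the point of $\left[\frac{m_j(v)}{t_i+t_j},\frac{m_j(v)}{t_i-t_j}\right]$ nearest to $\gamma_{j-1}(v)$.
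> 3. Give $v$ the score $\sigma(v)=\gamma_{i-1}(v)$.
>
> Output documents $1,\dots,\lceil k/2\rceil$ and the $\lfloor k/2\rfloor$ highest-scoring other documents.

For $\tau>0$, step 2 says that
$$\gamma_j(v)<\tau\iff m_j(v)<(t_i-t_j)\tau\ \text{ or }\ \big[\gamma_{j-1}(v)<\tau\text{ and }m_j(v)<(t_i+t_j)\tau\big].\tag{3}$$

**Claim 1.** *Let $g\in B_j$ and $v\in B_i$, where $1\le j<i$ and $\sigma(g)<\tau$.*

*(a) If $\gamma_{j-1}(v)\ge\tau$, then $\ell(g,v)>(t_i-t_j)\tau$.*

*(b) If $\gamma_{j-1}(v)<\tau$, then $\ell(g,v)<(t_i+t_j)\tau$.*

*Proof.* By (3), $\gamma_{j-1}(v)<\tau$ holds exactly when $v$ has a *witness* $q<j$, meaning that
$$m_q(v)<(t_i-t_q)\tau\quad\text{and}\quad m_l(v)<(t_i+t_l)\tau\ \text{ for }q\le l<j.$$
The document $g$ has a witness in the same sense, with $t_j$ in place of $t_i$.

By (1), $m_l(v)\le m_l(g)+\ell(g,v)$. So if $\ell(g,v)\le(t_i-t_j)\tau$, the witness of $g$ is also a witness of $v$. This proves (a).

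For (b), let $q$ be the larger of the two witnesses. Then $m_q(g)+m_q(v)<(t_i+t_j)\tau$. Two majorities of $B_q$ intersect, so some $y\in B_q$ has $\ell(y,g)\le m_q(g)$ and $\ell(y,v)\le m_q(v)$. Finally, $\ell(g,v)\le\ell(y,g)+\ell(y,v)$. □

**Theorem 3.** *Algorithm 1 is admissible. With $t_j=j/L$, it has ratio $O(\log n)$ for $f_{\rm sum}$.*

*Proof.* Scale invariance is clear. Increasing $k$ either enlarges the fixed part of the output or takes one more document by score. Neither removes a document, so the rule is stable.

*Consistency.* Consider a change favoring $S=S_k$. Each $\sigma(v)$ is a nondecreasing function of the values $\ell(\cdot,v)$, so no score outside $S$ rises. Let $v\in B_i$ be selected by score, and let $\tau$ be its old score. Every $g<v$ outside $S$ has $\sigma(g)<\tau$ both before and after the change.

We show by induction on $j$ that if $\gamma_j(v)\ge\tau$ before the change, then this also holds after it. The case $j=0$ holds because $1\in S$. For $j\ge1$ there are two cases.

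- Suppose $\gamma_{j-1}(v)\ge\tau$ before the change, and hence after it. By (3), a majority of $B_j$ had $\ell(g,v)\ge(t_i-t_j)\tau$. Its members in $S$ keep this inequality. Its other members satisfy it by Claim 1(a) in the new instance.
- Otherwise, a majority of $B_j$ had $\ell(g,v)\ge(t_i+t_j)\tau$. By Claim 1(b) in the old instance, all its members lie in $S$, so they keep this inequality.

In both cases (3) completes the induction. Thus $\sigma(v)$ does not fall, and $S$ is unchanged.

*Approximation.* Let $B_J$ be the last block contained in $\{1,\dots,\lceil k/2\rceil\}$. Then $J<L$ and $b:=|B_J|>k/9$. Put $\delta=t_{J+1}-t_J$. Let $X$ consist of the $\min(b,\lfloor k/2\rfloor)$ highest-scoring documents beyond $B_J$, and let $\tau$ be their least score. Then $X\subseteq S$ and $|X|\ge k/9$.

Take $v\in B_i$ and $J<j<i$. If a majority of $B_j$ scores below some $\tau'$, then Claim 1 and (3) give
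$$\gamma_j(v)<\tau'\iff\gamma_{j-1}(v)<\tau'.$$
A majority of $B_j$ lies outside $X$. We may therefore take $\tau'=\sigma(v)$ when $v\in X$, by the tie-breaking convention, and any $\tau'>\tau$ when $v\notin S$. Hence $\gamma_J\ge\tau$ on $X$ and $\gamma_J\le\tau$ outside $S$, which gives
$$m_J(v)\ge\delta\tau\quad(v\in X),\qquad m_J(v)\le2\tau\quad(v\notin S).$$
The first bound yields $f_{\rm sum}(S)\ge|X|(b/2)\delta\tau\ge\delta\tau k^2/162$.

Now consider the pairs in an optimal set $O$. Those inside $S$ contribute at most $f_{\rm sum}(S)$ in total. A pair outside $S$ contributes at most $4\tau$, by (1) and intersecting majorities. A pair with $u\in S$ and $v\notin S$ contributes at most $2\tau+\frac2b\sum_{g\in B_J}\ell(g,u)$, by averaging (1) over the majority with $\ell(g,v)\le2\tau$. Using (2),
$$f_{\rm sum}(O)\le\Big(1+\frac{4k}{b}\Big)f_{\rm sum}(S)+2k^2\tau\le\Big(37+\frac{324}{\delta}\Big)f_{\rm sum}(S).$$
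Here $1/\delta=L\le\log_3(2n)$. □

*Remark 3.* The choice $t_j=1-1/\log_2(j+2)$ gives ratio $O(\log k\,(\log\log k)^2)$ as $k$ grows, independently of $n$.

### 3.2 Max-min diversification

Here each document is compared with all earlier ones.

> **Algorithm 2.** Set $\sigma(1)=\infty$ and $\sigma(v)=\min_{g<v}\frac{d(g,v)}{v-g}$ for $v>1$. Output the $k$ highest-scoring documents.

**Theorem 4.** *Algorithm 2 is admissible and has ratio at most $2n$ for $f_{\min}$.*

*Proof.* Scale invariance and stability are clear. Under a change favoring $S_k$, no outside score rises. Let $v\in S_k-1$ have old score $\tau$. We show by induction on $g<v$ that the new metric satisfies $d(g,v)\ge\tau(v-g)$.

This is immediate if $g\in S_k$. Otherwise $\sigma(g)<\tau$, so some $h<g$ has $d(h,g)<\tau(g-h)$. Then $d(g,v)\ge d(h,v)-d(h,g)>\tau(v-g)$. Thus no selected score falls, and the rule is consistent.

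Now let $\tau$ be the $k$-th highest score, so that $f_{\min}(S_k)\ge\tau$. Following minimizers in the definition of $\sigma$ shows that every document is within $n\tau$ of one of the top $k-1$. Among any $k$ documents, two are therefore within $2n\tau$ of each other. □

### 3.3 A randomized ranking

> **Algorithm 3.** Renumber the documents uniformly at random, independently of the instance, and let $r$ be the first. Output the set $A$ of the first $k_1=\lceil k/2\rceil$ documents, and the $k_2=\lfloor k/2\rfloor$ others with the largest $\ell(r,\cdot)$.

**Theorem 5.** *Algorithm 3 is admissible for every numbering. For every instance and every $k$, the optimum of $f_{\rm sum}$ is at most $17\,\mathbf E f_{\rm sum}(S_k)$.*

*Proof.* Scale invariance and stability hold as in Theorem 3. Consistency holds because $r$ is always selected.

Let $Z$ be the sum of the $k_2$ largest values $\ell(r,v)$ with $v\ne r$. These values are attained in $S=S_k$. Since $\ell(r,v)\le\ell(g,v)+d(g,r)$, inequality (2) gives
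$$k_1Z\le2f_{\rm sum}(S)+k_2\sum_{g\in A}d(g,r).$$
Given $A$, the document $r$ is uniform in $A$. The last sum thus has expectation at most $(2/k_1)\mathbf Ef_{\rm sum}(S)$, and $k_1\mathbf EZ\le4\,\mathbf Ef_{\rm sum}(S)$.

By (1), an optimal set $O$ satisfies
$$f_{\rm sum}(O)\le(k-1)\sum_{v\in O}\ell(r,v)\le f_{\rm sum}(S)+k(k-1)Z/k_2.$$
Take expectations and use $k(k-1)\le4k_1k_2$. □

## 4. CONCLUSIONS

For deterministic, scale invariant rules on metrics, consistency and stability together cost a nearly logarithmic factor for max-sum and a nearly linear factor for max-min. This gives a quantitative reason to prefer max-sum when predictable rankings matter.

Several questions remain. The gaps of $(\log\log n)^2$ and $\log n$ in our bounds are open, as is the randomized price for max-min. We also do not know whether the lower bounds hold without scale invariance.

## 5. REFERENCES

[1] B. Birnbaum and K. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica*, 55, 2009.

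[2] A. Borodin, A. Jain, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. arXiv:1203.6397.

[3] A. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 93, 1992.

[4] F. Engelhardt and C. Büsing. Diversity of solutions in mathematical optimisation. arXiv:2612.05578, 2026.

[5] S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. In *WWW*, 2009.

[6] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

[7] J. Kleinberg. An impossibility theorem for clustering. In *NIPS*, 2002.

[8] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66, 1999.

[9] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Computing*, 32, 2003.

[10] M. Mironov and L. Prokhorenkova. Measuring diversity: axioms and challenges. In *ICML*, 2025.

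[11] A. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *EC*, 2009.

[12] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42, 1994.

[13] I. Reinman, O. Madmon, M. Tennenholtz, and O. Kurland. Stability in competitive search with results diversification. arXiv:2606.10053, 2026.

[14] H. Wang, S. Tu, and A. Gionis. Sequential diversification with provable guarantees. arXiv:2412.10944, 2024.

## 6. APPENDIX

In each proof we fix an admissible rule whose ratio is at most an integer $\alpha\ge2$, and we bound $n$ in terms of $\alpha$.

### 6.1 Lower Bound for Max-min

*Proof of Theorem 2.* Put $\varepsilon=1/(\alpha+1)$ and $\delta=\varepsilon/4$. We derive a contradiction from $n>8(\alpha+1)\ln\alpha+5$.

**The third document.** Let $S_2=\{z,r\}$ when all distances are 1. By the axioms, $S_2=\{z,r\}$ whenever $d(z,r)$ is a largest distance. We use only such instances, for now with $d(z,r)=1$.

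The *position* of another document $v$ is $(d(r,v),d(z,v))$. Any positions in $(0,1]^2$ with coordinate sums at least 1 are realized by a largest such metric, namely
$$d(u,v)=\min\{1,\ d(r,u)+d(r,v),\ d(z,u)+d(z,v)\}.$$
These distances never lie inside $S_3$. So the third document, the *winner*, depends only on the positions. It is unchanged when positions of losers are lowered.

Call $v$ *parked* if $d(r,v)\le\varepsilon$. If some document is at or above $(1-\delta,1-\delta)$, parked documents lose, since $\alpha\varepsilon<1-\delta$. Their positions are then irrelevant, since all lie below $(\varepsilon,1)$. Documents that we do not mention are parked.

**Three nearly tied documents.** Let $u$ win when all positions are $(1,1)$. For $v\notin\{z,r,u\}$, let $y_v$ be the infimum of the $y$ for which $u$ at $(y,1)$ beats $v$ at $(1,1)$. Then $1/\alpha\le y_v\le1$. Since $n-3>2(1+\delta^{-1}\ln\alpha)$, some set $W$ of three documents has $(1-\delta)y_{v'}<y_v$ for all $v,v'\in W$.

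We claim that any $v\in W$ at $(1,1)$ beats the other two members at $(1-\delta,1-\delta)$. Choose $y<y_v$ with $y>(1-\delta)y_{v'}$ for both other members $v'$, and add $u$ at $(y,1)$.

If $u$ wins, lowering both $v'$ to $(\delta,1-\delta)$ contradicts $y<y_v$.

Suppose some $v'$ wins. Choose $y'\le y/(1-\delta)$ such that $u$ at $(y',1)$ beats $v'$ at $(1,1)$, with the rest at $(\varepsilon,1)$. Scale that instance by $1-\delta$ and raise $d(z,r)$ back to 1. The result is a metric because $(1-\delta)(1+\varepsilon)\ge1$. It shows that $u$ at $(1-\delta)(y',1)$ beats $v'$ at $(1-\delta,1-\delta)$. Lowering the losers in the instance won by $v'$ shows the opposite.

So $v$ wins, and parking $u$ proves the claim.

**Moving one document away.** Give each $v\in W$ a height $h_v=d(z,v)=d(r,v)\in[1,2]$, and let $d(z,r)$ be the largest height. Distances within $W$ lie in $[\varepsilon,1]$ and are at least the corresponding height differences. All other documents are *copies* of $r$. They are at distance $\eta<\varepsilon/\alpha$ from $r$ and each other, and share its distances to $W+z$.

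By the claim, a member of $W$ wins if its height exceeds the other two by at least $\varepsilon/2$. By the ratio, $S_4$ contains no copy. Start with all heights 1 and all distances in $W$ equal to $\varepsilon$. Write $W=\{a,b,c\}$, where $S_4=\{z,r,a,b\}$.

Raising $h_a$ or $h_b$ within this family preserves $S_4$. To see this, use increments of at most $\eta$. First raise the distances inside $S_4$, which gives a metric and favors $S_4$. Then raise the distances of the copies to match. No copy is selected afterwards, so undoing this second change favors the new $S_4$, which must equal the old one.

Now perform steps $m=1,\dots,2\alpha$. For odd $m$, raise $h_b$ to $1+m\varepsilon/2$ and then increase $d(a,c)$ by $\varepsilon$. For even $m$, exchange the roles of $a$ and $b$. These instances belong to the family, because during step $m$ the two distances to $c$ are at least $m\varepsilon/2$ and differ by at most $\varepsilon=d(a,b)$.

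After an odd step the winner is $b$, so $S_4$ cannot contain both $a$ and $c$. Undoing the increase therefore favors $S_4$, and $S_4$ has not changed. Even steps are symmetric.

At the end $f_{\min}(S_4)=\varepsilon$, whereas $f_{\min}(\{z,r,a,c\})=1>\alpha\varepsilon$. □

### 6.2 Lower Bound for Max-sum

We may assume $n>10\alpha$. We first describe how the rule chooses $S_2$.

#### 6.2.1 The first pair

Let all distances be 1, and let only $v$ have positive relevance. For large $w(v)$, the ratio forces $S_2=\{v,p(v)\}$ for some *partner* $p(v)$. By consistency, the partner is the same for all large $w(v)$.

**Claim 2.** *If $w=0$, $v\in S_k$, and $d(v,p(v))$ is a largest distance, then $p(v)\in S_k$.*

*Proof.* Raising $w(v)$ preserves $S_k$. For large $w(v)$, the instance arises from a scaled copy of the one defining $p(v)$ by lowering distances other than $d(v,p(v))$. Hence $\{v,p(v)\}=S_2\subseteq S_k$. □

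A *height instance* has heights $h_v\ge0$, not all zero, with $w=0$ and $d(u,v)=\max\{h_u,h_v,\eta\}$. Here $\eta>0$ is smaller than every positive height and than $\max_vh_v/\alpha$.

In such an instance $S_2$ contains a document of positive height, so it does not depend on $\eta$. If $S_2=\{u,v\}$ with $h_u\le h_v$, then $u=p(v)$. To see this, lower all greater heights to $h_v$ and apply Claim 2.

**Claim 3.** *There are a set $R$ with $|R|\le10\alpha$ and weights $\kappa_v\in[1/\alpha,\alpha]$ for $v\notin R$ with the following properties. Every $v\notin R$ has $p(v)\in R$. In every height instance vanishing on $R$, we have $S_2=\{v,p(v)\}$ for some $v\notin R$ maximizing $h_v/\kappa_v$.*

*Proof.* Let $k=2\alpha+1$, and suppose there are $2k$ disjoint pairs $\{v,p(v)\}$. Give these documents $v$ height 1 and all others height 0. By Claim 2, $S_2$ contains only one high document, and the prefix preceding the second high document $v$ contains $p(v)$. Lowering $h_v$ to 0 preserves that prefix.

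After $k$ repetitions, the prefix preceding the second high document contains $k$ distinct partners. So $S_k$ has at most one high document, although $k$ remain. Its value is at most $k-1+\eta k^2$, while the optimum is $k(k-1)/2$. For small $\eta$ this contradicts the ratio.

A maximal family of disjoint pairs therefore covers a set $R_0$ of at most $8\alpha+2$ documents, and $p(v)\in R_0$ for all $v\notin R_0$. Fix $u\notin R_0$ and put $R=R_0+u$.

In height instances vanishing on $R_0$, call the member of $S_2$ outside $R_0$ the winner. It is unchanged by scaling and by lowering other heights. So each $v\notin R$ has a threshold $\kappa_v$ for instances in which only $u$ and $v$ have positive height: $v$ wins if $h_v>\kappa_vh_u$, and $u$ wins if $h_v<\kappa_vh_u$. The ratio gives $\kappa_v\in[1/\alpha,\alpha]$.

Suppose the heights vanish on $R$ and $v$ wins, although $h_v/\kappa_v<t<h_{v'}/\kappa_{v'}$. Raise $h_u$ to $t$. A winner other than $u$ would have won before, so the winner is $u$ or $v$. If it is $v$, set all heights except $h_u,h_v$ to zero. If it is $u$, do so for all except $h_u,h_{v'}$. Either case contradicts a threshold. □

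#### 6.2.2 Reduction to nearly equal weights

Put $\varepsilon=1/(3\alpha)$.

**Claim 4.** *Let $Q\supseteq R$, and let $W\subseteq U\setminus Q$ consist of at least $4k$ documents with a common partner $r$. Suppose that, for some $\kappa>0$, all weights outside $Q$ are at least $\kappa$ and those in $W$ are at most $(1+\varepsilon/2)\kappa$. Then there is an instance with $w=0$ and diameter at most 2 in which all distances within $S_k\setminus Q$ equal $\varepsilon$, while some $k$ documents are pairwise at distance 1.*

*Proof of Theorem 1, given Claim 4.* Group $U\setminus R$ by weight into $N=O(\alpha\log\alpha)$ intervals of ratio $1+\varepsilon/2$. For a given group, let $Q$ be the union of $R$ and all groups of smaller weight, and let $k=12\alpha|Q|$.

If the group has at least $4k|R|$ members, then $4k$ of them share a partner. Claim 4 then gives an instance with optimum at least $\binom k2$ and
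$$f_{\rm sum}(S_k)\le\varepsilon\binom k2+2|Q|(k-1)=\frac{2}{3\alpha}\binom k2,$$
which contradicts the ratio.

So each group has fewer than $480\alpha^2|Q|$ members. Hence $n\le10\alpha(1+480\alpha^2)^N$, that is, $\log n=O(\alpha\log^2\alpha)$. □

#### 6.2.3 Proof of Claim 4

A *layout* is a metric $\rho$ on $U\setminus Q$ with nonzero values in $\{\varepsilon,2\varepsilon,\dots,1\}$. Put $h_v=\kappa_v/\kappa$ on $W$ and $h_v=1$ on the rest of $U\setminus Q$. Fix a strictly increasing function $\varphi:\mathbb R\to(0,\varepsilon/4)$.

A layout and *priorities* $s\in\mathbb R^W$ define an instance with $w=0$. Distances are $\varepsilon/2$ within $Q$ and $\rho$ outside $Q$. For $g\in Q$ and $v\notin Q$ we set $d(g,v)=h_v$, except that $d(r,v)=(1+\varphi(s_v))h_v$ for $v\in W$.

This is a metric. It arises from the height instance with heights $d(r,v)$ outside $Q$, and 0 on $Q$, by lowering distances that do not involve $r$. By Claim 3, $S_2=\{r,v\}$ for some $v\in W$ of highest priority. We count $\{r\}$ as a prefix too. Raising priorities inside a prefix, or lowering them outside it, preserves that prefix.

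There are finitely many layouts and sets. We may therefore restrict all priorities to lie above a bound so large that any prefix occurring in a layout also occurs there with all priorities arbitrarily high. Call such a set *feasible* in the layout.

From any priorities, a feasible set $T$ can be *forced* to be a prefix by raising priorities in $T$ only. Indeed, take higher priorities at which $T$ is a prefix and restore those outside $T$. Forcing $T$ preserves every prefix containing $T$. We say that $v\notin T$ *follows* $T$ if $T+v$ is feasible.

**Claim 5.** *Let $\rho'$ arise from $\rho$ by lowering distances at one document $z$. Suppose that $T$ is feasible in $\rho$, that $u$ follows $T$ in $\rho$, that $v$ follows $T$ in $\rho'$, and that $z\notin T+u+v$. Then $v$ follows $T$ in $\rho$.*

*Proof.* Start with priorities at which $T+u$ is a prefix in $\rho$. Force $T+v$ in $\rho'$, and then force $T$ in $\rho$. Let $y$ come directly after $T$ in $\rho$.

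If $y\ne v$, undoing any increase of $s_v$ preserves $T+y$. Then only priorities in $T$ differ from the start, so $y=u$. In either case $T+y$ avoids $z$, so it is also a prefix in $\rho'$. Hence $y=v$. □

For a *pool* $Y\subseteq W$, let $\rho_Y$ equal 1 on pairs meeting $Y$ and $\varepsilon$ on all other pairs. Call $v\in Y$ *free* for $T$ if it follows $T$ in every layout $\rho\le\rho_Y$.

Start with $Y=W$ and $T_1=\{r\}$. Given $T_j$ with $j<k$, repeatedly take the first applicable step.

1. If some $v\in Y$ follows $T_j$ in $\rho_Y$ but is not free for it, delete $v$ from $Y$.
2. If some $x_j\notin Y$ follows $T_j$ in $\rho_Y$, put $T_{j+1}=T_j+x_j$ and advance to $j+1$.
3. Otherwise, delete from $Y$ a document that follows $T_j$ in $\rho_Y$.

Each $T_i$ avoids $Y$, so it stays feasible in all layouts $\rho\le\rho_Y$. The document deleted in step 3 is free and continues to follow $T_j$. Thus step 3 occurs at most once for each $j$.

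For $i<j$, deletions destroy no followers of $T_i$ that remain in the pool. By Claim 5 with $u=x_i$, they create none either. So every pool document that follows such a $T_i$ in $\rho_Y$ is free for it.

All pool documents are free for $T_1$. For $j\ge2$, define the *class* of $v\in Y$ as the largest $i<j$ such that $v$ follows $T_i$ in $\rho_Y$. Once formed, a class gains no members.

**Claim 6.** *If step 1 deletes a document from a class of size at least three, then all remaining members of that class are free for $T_j$ afterwards.*

Those members are not deleted by step 1 at this stage, and they leave the class when $j$ advances. So step 1 deletes at most two documents per class, and at most $3k$ documents are deleted in all. At the end $|Y|\ge k$, and forcing $T_k$ in $\rho_Y$ gives the instance required by Claim 4. It remains to prove Claim 6.

#### 6.2.4 Proof of Claim 6

Let $z$ be the deleted document, $i$ its class, and $Y$ the pool before the deletion. Write $T=T_j$, $A=T_i$, $x=x_i$ and $G=T-x$. We have $x\in W$, since otherwise forcing $A+z$ and then $A+x$ would make both sets prefixes. Let $C$ consist of $x$ and the members of class $i$, including $z$.

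All layouts below are at most $\rho_Y$, so $A+a$ is feasible for every $a\in C$. Say that $a$ *leads* if $A+a$ is a prefix. By consistency, the ranking after $A+a$ does not depend on which priorities in $A+a$ achieve this. The *head* is the shortest prefix containing two members of $C$.

Choose initial priorities making $T_{i+1},\dots,T_j$ prefixes in $\rho_Y$, by forcing them from largest to smallest. Freeze the priorities outside $A\cup C$, and keep the others at or above their initial values.

**(i) When $x$ leads, $T$ is a prefix.** In $\rho_Y$, let $v$ be the next member of $C$ after $x$. All prefixes before $v$ survive restoring the initial priorities of $C-x$. So either $T$ is one of them, or $v$ comes directly after some $T_l$ with $i<l<j$. The definition of the class excludes the latter. The statement for smaller layouts follows by consistency.

**(ii) A graph on $C$.** Fix a layout and let $a$ lead. The part of the head outside $C$ can only shrink as priorities on $C-a$ rise, because the prefix before the second member survives lowering them. So this part is eventually a constant set $K_a$.

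Write $a\sim b$ if, with $a$ leading, $K_a+a+b$ is the head for arbitrarily high priorities on $C$. From now on, take these priorities so high that only such heads occur. If $a\sim b$, forcing $b$ to lead preserves that head as a prefix. Thus $b\sim a$ and $K_b\subseteq K_a$, and by symmetry $K_a=K_b$.

The graph has the following exchange property:
$$a\sim b\ \text{ and }\ v\in C\setminus\{a,b\}\quad\Longrightarrow\quad v\sim a\ \text{ or }\ v\sim b.\tag{4}$$
To prove it, start with a head whose members from $C$ are $a$ and $b$. Force $v$ to lead. Let $a'$ now be the earlier of $a,b$, and $b'$ the later. Force $a'$ to lead. The prefix that ended at $a'$ survives, and it contains $v$ but not $b'$. So the second member $u$ of $C$ is not $b'$.

If $u\ne v$, restoring $s_v$ preserves the new head. Then only priorities in $A+a'$ differ from the start, so the original head is also a prefix. This forces $u=b'$, a contradiction. Hence $a'\sim v$, which proves (4).

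The graph has an edge, so by (4) it is connected. All the sets $K_a$ therefore equal one set $K(\rho)$, and $K(\rho)\supseteq G$ by (i).

Suppose $v\in C-x$ follows $T$. Force $T+v$ and let $x$ lead. By (i), $T$ is a prefix even with the frozen priorities restored, so raising them had no effect on the document after $T$. Thus $x\sim v$ and $K(\rho)=G$. In particular $K(\rho_Y)=G$, because $z$ follows $T$. Moreover, whenever $K(\rho)=G$,
$$x\sim v\iff v\text{ follows }T.\tag{5}$$

**(iii) Lowering one distance.** A *move* lowers the distance on one pair $e=\{v,g\}$, with $v\in C$, taking a layout $\rho^+$ to a layout $\rho^-$. Suppose $K(\rho^+)=G$. We show that $K(\rho^-)=G$ and that no edge other than $e$ disappears. If $g\notin C$, we also show that $v$ keeps exactly the same neighbors.

If $g\in C$, let any $a\in C\setminus e$ lead. The head in $\rho^+$ does not contain both ends of $e$, so the move preserves it. Every edge other than $e$ has such an endpoint $a$.

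If $g\notin C$, let $v$ lead in both layouts. When $g\in G$, the pair $e$ lies inside $K(\rho^-)+v$, so undoing the move preserves that prefix and the head. When $g\notin G$, the head in $\rho^+$ avoids $g$, so the move preserves it. In both cases the two heads agree. Edges not at $v$ have heads avoiding $v$, and they survive too.

If a move destroys the edge $xv$, then afterwards *$x$ is adjacent to all of $C\setminus\{x,v\}$*. Indeed, by (4) each such $u$ was adjacent to $x$ or $v$, and it still is. If $u\sim v$, then (4) and $x\not\sim v$ give $x\sim u$.

**(iv) Conclusion.** Suppose a member $v$ of the class lies in a pool $Y'\subseteq Y$ and follows $T$ in $\rho_{Y'}$, but not in some layout $\rho\le\rho_{Y'}$. By consistency, it still does not follow $T$ when we reset all distances at the other pool documents to 1. The distances from $v$ to the documents outside $Q\cup Y'$ differ by at most $\varepsilon$. So the resulting layout lies on a path of moves from $\rho_{Y'}$ to $\rho_{Y'-v}$, each lowering a largest one of these distances by $\varepsilon$. By (iii) and (5), some move on this path destroys $xv$.

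Apply this to $z$ and $Y$. Once $xz$ is destroyed, $x$ is adjacent to all of $C\setminus\{x,z\}$, and these edges survive the remaining moves. The edge $xz$ does not return: moves with $g\notin C$ preserve the neighbors of $z$, and lowering $d(x,z)$ cannot make $T+z$ feasible. Thus in $\rho_{Y-z}$ all remaining members of the class follow $T$, and $z$ does not.

Suppose one of these members, $v$, is not free. Apply the same argument to $v$ and $Y-z$. Once $xv$ is destroyed we have $x\sim z$. So $z$ follows $T$ in a layout obtained from $\rho_{Y-z}$ by lowering distances at $v$. The class has a third member $u$, which follows $T$ in $\rho_{Y-z}$. Claim 5 now shows that $z$ follows $T$ in $\rho_{Y-z}$, a contradiction.

This proves Claim 6, and with it Claim 4 and Theorem 1. □
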